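# Composition of Relational Features: A Short Proof of the Derivation Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Srinivasan, Baskar, Dash and Shah showed that every relational feature in a mode language can be built, up to equivalence, from "M-simple" features using two operators: (1) $\rho_1$, which equates two output variables; and (2) $\rho_2$, which conjoins two features. Their main result, the Derivation Lemma, is proved by analysing a substitution that maps simple clauses into the target clause. We give a proof that needs no such analysis. It writes out the simple parts of the target, renames the variables they share, and records each renaming as an equation. The resulting derivation is already linear. We also consider derivations whose starting clauses may be renamed but not instantiated. The lemma can then fail, but only when the substitution sends a local variable to the head variable, and a second short argument covers all other cases.

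## 1 Introduction

Building clauses from small parts is an old strategy in Inductive Logic Programming. The LIME system of McCreath and Sharma (1998), for example, assembles its candidates from *simple clauses*. Srinivasan et al. (2024) adapted this notion to mode languages and based a class of neural networks on it, the Compositional Relational Machines. The expressive power of these networks rests on their Derivation Lemma, which says that two operators suffice to rebuild any feature from simple ones.

The original proof works forwards from a set $S$ of simple clauses, guided by a substitution $\theta$ that maps some of them into the target clause $C$. It shows that $\theta$ respects types, divides the variables into classes according to their images, and chooses representatives. It then factors $\theta$ through the representatives and checks that the remaining factor is a renaming. Two further lemmas put the derivation into linear form. Working backwards from $C$ makes all of these steps unnecessary. This paper contributes the following:

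**(a) Proof.** We prove the Derivation Lemma as stated, together with linearity, by a construction that depends on neither $S$ nor $\theta$.

**(b) Scope.** We show what remains true when the starting clauses must be members of $S$, and give a counterexample for the excluded case.

Section 2 contains the definitions and the proof, and Section 3 treats the stricter derivations. Section 4 discusses earlier work and Section 5 concludes. An appendix deals with linear derivations in general. No result of the original paper is assumed.

## 2 Relational Features and their Derivation

The definitions below are those of Srinivasan et al. (2024), in lighter notation.

### 2.1 Preliminaries

A *feature-clause* has the form $p(X)\leftarrow B$, where the body $B$ is a finite sequence of atoms not involving $p$. All our clauses have the head $p(X)$. Variables other than $X$ are *local*, and are read as existentially quantified in the body. An *instance* of a clause is the result of applying a substitution to it.

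We write $\equiv$ for equivalence in first-order logic with equality. Reordering or repeating body literals preserves equivalence. We also use the *one-point rule*: if $Y'$ is local and $Y$ is a different variable of the same type, then

$$
\bigl(p(X)\leftarrow B,\ Y'=Y\bigr)\ \equiv\ \bigl(p(X)\leftarrow B\{Y'/Y\}\bigr). \tag{1}
$$

This holds because the only possible value of $Y'$ on the left is the value of $Y$.

### 2.2 Simple Clauses in a Mode Language

A *mode-declaration* is a template for an atom. Each of its places is marked $+\gamma$ (input), $-\gamma$ (output) or $\#\gamma$ (constant), where $\gamma$ is a type. We fix the types and a *constrained* set M of declarations. This means that each predicate has exactly one declaration, each body predicate has an input place, and the unary predicate $p$ is declared only for the head.

**Definition 1 (Mode Language).** A feature-clause is in $\mathcal L_{\mathrm M}$ if:

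- its literals are obtained from their templates by putting variables in the input and output places, and ground terms of the declared types in the constant places;
- each variable has a single type, and $X$ is an input of the head; and
- each input variable of a body literal is either $X$ or an output variable of an earlier body literal.

The language $\mathcal L_{\mathrm M'}$ is defined in the same way after adding the declaration $+\gamma=+\gamma$ for each type $\gamma$.

**Remark 1.** Every local variable of such a clause is an output variable, since it cannot be an input of the first literal that contains it.

**Definition 2 (Dependency-Graph, Simple Clause, Basis).** The *dependency-graph* of $C\in\mathcal L_{\mathrm M}$ has one vertex for each literal occurrence. There is an edge from the head to each body literal that has $X$ as an input. There is an edge from a body literal to a later one if an output variable of the first is an input of the second.

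A *sink* is a vertex with no outgoing edge, and $C$ is *M-simple* if it has exactly one sink. For a sink $s$, let $C_s$ consist of $s$ and all literals from which $s$ can be reached, in their original order. The *basis* of $C$ is

$$\mathit{Basis}(C)=\{C_s : s \text{ is a sink}\}.$$

**Remark 2.** Every body literal has an incoming edge, and so can be reached from the head. Thus $C_s$ consists of the literals on paths from the head to $s$, which is the original description. It contains every predecessor of each of its literals, so it is in $\mathcal L_{\mathrm M}$. Its only sink is $s$, so it is M-simple.

**Example 1.** Take the modes $p(+train)$, $has\_car(+train,-car)$, $short(+car)$ and $closed(+car)$. The clause

$$p(X)\leftarrow has\_car(X,Y),\ short(Y),\ closed(Y)$$

has two sinks. Its basis consists of $p(X)\leftarrow has\_car(X,Y),short(Y)$ and $p(X)\leftarrow has\_car(X,Y),closed(Y)$.

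### 2.3 Composition of Feature-Clauses

There are two operators on clauses of $\mathcal L_{\mathrm M'}$:

1. $\rho_1$ takes $p(X)\leftarrow B$ to any clause $p(X)\leftarrow B,\,U=V$ in which $U$ and $V$ are output variables of $B$ with the same type.
2. $\rho_2$ takes $p(X)\leftarrow B_1$ and $p(X)\leftarrow B_2$ to $p(X)\leftarrow B_1,B_2$.

The result of $\rho_1$ is again in $\mathcal L_{\mathrm M'}$. So is the result of $\rho_2$ on clauses that share no local variable.

**Definition 3 (Derivation).** A *derivation* from a set $\Phi$ is a sequence of clauses, each of which is either:

- a *starting clause*, that is, an instance of a member of $\Phi$ whose local variables do not occur earlier in the sequence; or
- the result of applying $\rho_1$ or $\rho_2$ to earlier clauses.

The last clause is *derivable* from $\Phi$. The derivation is *linear* if it first conjoins starting clauses one at a time by $\rho_2$ and then uses only $\rho_1$, each operation extending the clause just before it.

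We can now state the main result. It is Lemma 2 of Srinivasan et al. (2024), with linearity added.

**Theorem 1 (Derivation Lemma).** *Let $C\in\mathcal L_{\mathrm M}$. Let $S\subseteq\mathcal L_{\mathrm M}$ be a set of M-simple clauses that share no local variables with one another or with $C$. Suppose that $\mathit{Basis}(C)\subseteq S\theta$ for some substitution $\theta$. Then some $C'\in\mathcal L_{\mathrm M'}$ with $C'\equiv C$ has a linear derivation from $S$.*

*Proof.* Let $B_1,\dots,B_k$ be the bodies of the basis clauses. Edges point forwards, so from any literal of $C$ we can walk to a sink. Hence the $B_i$ together contain exactly the body literals of $C$, and

$$
C\ \equiv\ \bigl(p(X)\leftarrow B_1,\dots,B_k\bigr). \tag{2}
$$

Whenever a local variable $Y$ of $B_i$ also occurs in an earlier $B_j$, replace it throughout $B_i$ by a new variable $Y_i$ of the same type, and record the equation $Y_i=Y$. Let $B_1',\dots,B_k'$ be the new bodies and $E$ the list of equations, and put

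$$
C' :\quad p(X)\leftarrow B_1',\dots,B_k',\ E .
$$

Eliminating the new variables by (1) gives back the right side of (2). So $C'\equiv C$.

Each clause $K_i : p(X)\leftarrow B_i'$ is a renamed basis clause, and is therefore an instance of a member of $S$. No two of them share a local variable. So we may list $K_k,\dots,K_1$ as starting clauses, and conjoin $K_2,\dots,K_k$ in turn to $K_1$ by $\rho_2$. Both sides of each equation $Y_i=Y$ occur in the result, because $Y$ kept its name in the first body containing it. They are output variables by Remark 1, so $\rho_1$ can append the equations one by one. This derives $C'$. ∎

**Example 2.** For the clause of Example 1, the proof produces

$$p(X)\leftarrow has\_car(X,Y),\ short(Y),\ has\_car(X,Y_2),\ closed(Y_2),\ Y_2=Y.$$

**Corollary 1 (Completeness).** *Every clause in $\mathcal L_{\mathrm M}$ is equivalent to one with a linear derivation whose starting clauses are all M-simple.*

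*Proof.* The clauses $K_i$ and $C'$ were constructed from $C$ alone, and the $K_i$ are M-simple by Remark 2. ∎

## 3 Derivations without Instantiation

Definition 3, like the original definition, lets a derivation start from instances of members of $S$. One might wish to allow only the members themselves, or renamed copies of them. This makes no difference to Corollary 1, where we can take $S=\{K_1,\dots,K_k\}$. Theorem 1, however, would become false.

**Example 3.** Take the modes $p(+t)$ and $q(+t,-t)$, and let

$$C:\ p(X)\leftarrow q(X,X),\qquad S=\{\,p(X)\leftarrow q(X,Y)\,\},\qquad \theta=\{Y/X\}.$$

Then $\mathit{Basis}(C)=\{C\}=S\theta$. In a clause derived from renamed copies of the member of $S$, the variable $X$ is never an output. The body therefore consists of atoms $q(X,Y_i)$ and equations between the local variables $Y_i$.

Take the domain $\{0,1\}$, let $q$ hold only of $(0,1)$, and let $p$ hold of nothing. Then $C$ is true. Every derived clause is false, as we see by setting $X=0$ and all $Y_i=1$.

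The original proof starts from unchanged members of $S$, so it does not cover this example. It would need the equation $Y=X$, which $\rho_1$ cannot supply. This is the only obstacle.

**Proposition 1 (Uninstantiated Derivations).** *In Theorem 1, suppose that $\theta$ sends no local variable of $S$ to $X$. Then the starting clauses can be taken to be members of $S$. If $\rho_1$ may also equate $X$ with an output variable of its type, the supposition can be dropped.*

*Proof.* For each basis clause $p(X)\leftarrow B_i$, choose a member $p(X)\leftarrow A_i$ of $S$ that $\theta$ maps to it. Write $A$ for $A_1,\dots,A_k$. Then $X\theta=X$, and $C\equiv(p(X)\leftarrow A\theta)$ by (2). A variable $U$ of $A$ and its image $U\theta$ fill the same place of the same template, so $U\theta$ is a variable of the same type as $U$.

Let $E$ list all equations $U=V$ between distinct variables of $p(X)\leftarrow A$ with $U\theta=V\theta$. Let $C'$ be $p(X)\leftarrow A,E$. Under the supposition, $X$ does not occur in $E$. In either case of the statement, therefore, Remark 1 lets us derive $C'$ by conjoining the chosen clauses and appending $E$.

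In any interpretation, an assignment to the variables of $C'$ satisfies $E$ exactly when it has the form $U\mapsto\beta(U\theta)$ for an assignment $\beta$ to the variables of $C$. Such an assignment agrees with $\beta$ on $X$, and it satisfies $A$ exactly when $\beta$ satisfies $A\theta$. Hence $C'\equiv C$. ∎

## 4 Related Work

The closest work is that of Srinivasan et al. (2024). Appendix C of its arXiv version contains the only earlier proof of the Derivation Lemma that we know. Two features of our proof come from that paper. Equation (2) is the content of their Basis Lemma, which they also obtain by walking to a sink. The plan of conjoining first and equating afterwards is theirs too.

The difference lies in where the equations come from. Theirs must reproduce the effect of an arbitrary substitution, which is why that substitution has to be checked for types and factored. Ours only undo renamings that we made ourselves, so they are well typed by construction and disappear by (1). Proposition 1 is nearer to their argument and keeps its observation about types. By using all the available equations, it still avoids representatives and the factorisation of $\theta$.

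Simple clauses are due to McCreath and Sharma (1998). As Srinivasan et al. explain, the corresponding result there uses a different notion of simplicity and is limited to determinate predicates. For other classes of features, Nair et al. (2017) state that "absolute" features arise from "primary" ones by unification, and "composite" features from absolute ones by conjunction.

Trading a shared variable for a new variable and an equation is a standard device. It appears in the rectification of Datalog rules (Ullman, 1988), and in the translation of conjunctive queries into selections, projections and products (Abiteboul et al., 1995, Chapter 4). For the one-point rule, see Gries and Schneider (1993). Composing an assignment with a substitution, as in Proposition 1, is familiar from Chandra and Merlin (1977). We borrow these ideas, but use no theorem from these sources.

## 5 Conclusion

The completeness of $\rho_1$ and $\rho_2$ comes down to two facts: every literal leads to a sink, and a shared variable can be split at the cost of an equation. Together they give a linear derivation directly from the target clause, with one starting clause for each member of its basis. Instantiating the given simple clauses is unnecessary unless a local variable has to be identified with the head variable.

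## Appendix A: Linear Derivations in General

Theorem 1 needs no separate argument for linearity. The original Linear Derivation Lemma concerns an arbitrary set $\Phi\subseteq\mathcal L_{\mathrm M'}$, and it too has a short proof. Starting clauses are understood as in Definition 3 for both kinds of derivation.

**Lemma A.1 (Linear Derivation Lemma).** *Every clause derivable from $\Phi$ is equivalent to one with a linear derivation from $\Phi$.*

*Proof.* Fix a derivation. Up to order and repetition, the body of each of its clauses consists of the bodies of one or more starting clauses, together with equations between output variables of the same type in those bodies. Indeed, this is true of starting clauses and is preserved by $\rho_2$. It is preserved by $\rho_1$ because appended equations contribute no output variables.

Now list the starting clauses needed for the last clause, once each. They share no local variables. Conjoin them by $\rho_2$, and append the equations by $\rho_1$. ∎
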